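# Acceleration of momentum methods via averaged gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** From extremum seeking with needle-shaped dithers, Michalowsky and Ebenbauer obtained an algorithm that averages the gradients used by the heavy ball method and by Nesterov's method. We ask which such averages accelerate in discrete time. To an arbitrary weighted average of gradients along the momentum direction we attach an explicit number $\sigma$. On smooth strongly convex functions with condition number $\kappa$, the best tuning needs order $\sqrt\kappa$ iterations if $\sigma>0$ and order $\kappa$ iterations if $\sigma<0$. For the two-gradient algorithm we also settle the case $\sigma=0$. There the exact order is $\kappa^{3/5}$, apart from a discrete set of parameters where it is $\sqrt\kappa$. The parameters suggested by the needle calculation belong to this set.

## 1 Introduction

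An extremum seeking system with needle-shaped dither signals follows a weighted average of gradients ([5], [12]). A formula of this kind led Michalowsky and Ebenbauer [5, Section 3.3] to the algorithm

$$\dot z_1=z_2,\qquad \dot z_2=-\delta z_2-c_1\nabla F(z_1)-c_2\nabla F(z_1+\gamma z_2).\tag{1}$$

It is the heavy ball method for $c_2=0$ and a version of Nesterov's method for $c_1=0$, while the needle calculation suggests $c_1=c_2$ and $\gamma=1$. They proved asymptotic stability for convex $F$, without a rate. They also observed that on quadratic functions (1) is Nesterov's method with other parameters.

In discrete time the two limiting cases differ sharply. On smooth strongly convex functions with condition number $\kappa$, Nesterov's method reduces the error by a constant factor every $\mathcal O(\sqrt\kappa)$ iterations ([7]). The heavy ball method [9] achieves this on quadratic functions but may cycle on others ([4]). Goujaud, Taylor and Dieuleveut [2] showed that none of its tunings beats the order $\kappa$; see [1] and [3] for refinements.

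Methods in between have been studied with one gradient per step. Upper bounds are given in [13]. The closest result to ours is due to Pasechnyuk-Vilensky and Takáč [8]. They determine the accelerated rate when the gradient is evaluated more than half a step ahead. Below half a step, they show that tunings which accelerate on quadratic functions fail on the full class.

In the present paper we ask how much of Nesterov's gradient the mixture in (1) needs in order to accelerate. We also ask whether it matters that gradients are averaged rather than evaluation points.

We make three contributions.

1. For an arbitrary weighted average we find a number $\sigma$ whose sign decides between the orders $\sqrt\kappa$ and $\kappa$.
2. We show that the half-step barrier is special to a single gradient. With $J$ gradients, the threshold for the mean look-ahead is $1/(2J)$.
3. We determine the order for all weights and all look-aheads in (1). On the boundary $\sigma=0$ a third order, $\kappa^{3/5}$, appears, with matching upper and lower bounds.

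Our lower bounds follow the strategy of [2]: a tuning is either slow on a quadratic function or cycles on the roots of unity for a function built from a regular polygon. On the boundary we use two polygons. Our upper bounds add up convexity inequalities between nearby evaluation points, as is done in [4], [8] and [10].

Section 2 collects facts about convex functions. Section 3 contains the main results, first for general averages and then for two gradients. Section 4 compares some particular methods, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and we identify $\mathbb R^2$ with $\mathbb C$. For $t\in\mathbb R$, $\lceil t\rceil$ is the smallest integer not less than $t$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$.

The class $\mathcal F_m$ consists of all $m$-strongly convex functions $F:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient, where $n$ is arbitrary. The class $\mathcal F_0$ is the corresponding class of convex functions. Throughout, $m=1/\kappa\le\frac12$. For $F\in\mathcal F_m$ we place the minimizer at $0$ and take $F(0)=0$.

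The letters $c,C$ denote positive constants that may change from line to line. They depend only on the measure $\mu$ introduced in Section 3. We write $A\asymp B$ if $cB\le A\le CB$.

### 2.2 Smooth convex functions and envelopes

Every $F\in\mathcal F_0$ satisfies ([7, Theorem 2.1.5])

$$F(z)-F(z')\le\langle\nabla F(z),z-z'\rangle-\tfrac12|\nabla F(z)-\nabla F(z')|^2,\tag{2}$$

$$F(z')-F(z)\le\langle\nabla F(z),z'-z\rangle+\tfrac12|z-z'|^2,\tag{3}$$

$$|\nabla F(z)-\nabla F(z')|^2\le\langle\nabla F(z)-\nabla F(z'),z-z'\rangle .\tag{4}$$

For $F\in\mathcal F_m$ we also have $\frac m2|x|^2\le F(x)$ and $2mF(x)\le|\nabla F(x)|^2\le2F(x)$.

If $f:\mathbb C\to\mathbb R$ is convex, its envelope $\hat f(z)=\min_w\big(f(w)+\frac12|z-w|^2\big)$ belongs to $\mathcal F_0$, and ([6])

$$\nabla\hat f(z)=\xi\iff\xi\in\partial f(z-\xi).\tag{5}$$

For a large integer $K$ let $\varepsilon=2\pi/K$ and $\omega=e^{i\varepsilon}$. We call $f$ *symmetric* if $f(\omega z)=f(z)$ for all $z$. In that case $\hat f$ is symmetric too. An example is the support function of a regular polygon,

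$$H_\xi(z)=\max_j\langle\omega^j\xi,z\rangle=|\xi||z|\cos\Big(\varepsilon\Big\|\frac{\arg\xi-\arg z}{\varepsilon}\Big\|\Big).\tag{6}$$

We have $\xi\in\partial H_\xi(z)$ whenever $|\arg\xi-\arg z|\le\varepsilon/2$.

## 3 Main results

Let $\mu$ be a probability measure on $[-R,R]$, where $R\ge1$ is an integer, and let $\bar s$ be its mean. We study the iteration

$$v_{k+1}=\beta v_k-hG_k,\qquad x_{k+1}=x_k+v_{k+1},\qquad G_k=\int\nabla F(x_k+sv_k)\,\mu(ds).\tag{7}$$

The semi-implicit Euler scheme for (1) with unit step has this form, with $\beta=1-\delta$ and $h=c_1+c_2$. Its measure has mass $1-\theta$ at $0$ and mass $\theta=c_2/(c_1+c_2)$ at $\gamma$. This is the discretization that yields Polyak's method for $\theta=0$ and Nesterov's method for $\theta=1$, $\gamma=\beta$. Other step lengths only rescale the parameters. The explicit Euler scheme is treated in Remark 2.

Let $\rho=\rho(\beta,h)$ be the supremum of $\limsup_k|x_k|^{1/k}$ over all $F\in\mathcal F_m$ and all initial values $(x_0,v_0)$. We keep $\mu$ fixed and tune the other two parameters:

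$$T_\mu(\kappa)=\inf\Big\{\frac1{1-\rho}\ :\ \beta\in\mathbb R,\ h>0,\ \rho<1\Big\}.$$

This is the number of iterations per constant error reduction under the best tuning. It turns out to be governed by

$$\Psi(u)=\int\lceil s-u\rceil\,\mu(ds)+u-\tfrac12,\qquad \sigma=\inf_{u\in\mathbb R}\Psi(u).\tag{8}$$

Note that $\Psi$ has period one.

### 3.1 Energy estimates and cycles

We begin with elementary bounds, which are proved in the Appendix.

**Lemma 1.** Suppose $\rho<1$ and let $d=1-\beta+hm\bar s$. Then

$$h<4,\qquad d>\max\{0,-(1-m)h\bar s\},\qquad 1-\rho\le\min\{\sqrt{hm},\,2hm/d\}.$$

Moreover, $c\sqrt\kappa\le T_\mu(\kappa)\le C\kappa$.

For all further upper bounds we choose

$$1-\beta=\delta:=\sqrt{hm},$$

and we take $h$ smaller than a constant that depends only on $\mu$. Put

$$W_k=F(x_k)+\frac{|v_k|^2}{2h},\qquad a_k=v_{k+1}-v_k=-hG_k-\delta v_k .$$

Since $\delta\le\sqrt h$, we have for $|s|\le R$

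$$|v_k|\le\sqrt{2hW_k},\qquad|\nabla F(x_k+sv_k)|\le C\sqrt{W_k},\qquad|a_k|\le Ch\sqrt{W_k}.$$

Consequently $|W_{k+1}-W_k|\le C\sqrt h\,W_k$, and $W_{k+j}\asymp W_k$ for bounded $j$.

It is convenient to suppress small telescoping terms. We write $A_k\preceq B_k$ if, for all $k\ge C$,

$$A_k\le B_k+U_{k+1}-U_k+C\sqrt h\,\delta W_k\qquad\text{with some }|U_k|\le C\sqrt h\,W_k .$$

We write $A_k\simeq B_k$ if this holds in both directions. These relations are transitive, and they can be added and multiplied by numbers in $[0,C]$. For bounded $j$, the estimates above give two rules.

- **R1.** If $|A_k|\le C\sqrt h\,W_k$, then $A_{k+j}\simeq A_k$.
- **R2.** If $|\xi_k|\le C\sqrt{W_k}$, then $\langle\xi_k,a_{k+j}\rangle\simeq-h\langle\xi_k,G_{k+j}\rangle$.

Applying R2 twice gives

$$b_k:=|a_k|^2/h\simeq-\langle G_k,a_k\rangle\simeq h|G_k|^2.\tag{9}$$

Expanding $|v_k+a_k|^2$, we therefore obtain $W_{k+1}-W_k\simeq E_k-\frac\delta h|v_k|^2$, where

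$$E_k=\Delta_k-\langle G_k,v_k\rangle+\tfrac h2|G_k|^2,\qquad\Delta_k=F(x_{k+1})-F(x_k).\tag{10}$$

**Lemma 2.** If $E_k\preceq\frac{\delta}{2h}|v_k|^2$ along all trajectories and $h$ is small enough, then $W_k\le C(1-\delta/40)^kW_0$. In particular, $1-\rho\ge\sqrt{hm}/80$.

*Proof.* We add the classical cross term $P_k=\langle x_k,v_k\rangle/h$. It satisfies $\delta|P_k|\le W_k$ and

$$P_{k+1}-P_k=\tfrac1h|v_{k+1}|^2-\tfrac\delta h\langle x_k,v_k\rangle-\langle G_k,x_k\rangle .$$

The first term is at most $\frac1h|v_k|^2+C\sqrt h\,W_k$. The second is at most

$$\tfrac m4|x_k|^2+\tfrac1h|v_k|^2\le\tfrac12F(x_k)+\tfrac1h|v_k|^2 .$$

For the third, (3) and $F(y)\le\langle\nabla F(y),y\rangle$ give $\langle\nabla F(y),x\rangle\ge F(x)-\frac12|x-y|^2$. Hence $\langle G_k,x_k\rangle\ge F(x_k)-ChW_k$. Altogether,

$$P_{k+1}-P_k\le\tfrac2h|v_k|^2-\tfrac12F(x_k)+C\sqrt h\,W_k .$$

By assumption, $W_{k+1}-W_k\preceq-\frac\delta{2h}|v_k|^2$. Let $U_k$ be the telescoping term in this relation and set $V_k=W_k-U_k+\frac\delta5P_k$. For small $h$ we get $\frac12W_k\le V_k\le2W_k$ and

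$$V_{k+1}-V_k\le-\big(\tfrac1{10}-C\sqrt h\big)\delta W_k\le-\tfrac\delta{40}V_k$$

for $k\ge C$. The initial steps cost only a constant factor. $\square$

For the lower bounds we look for trajectories $x_k=\omega^k$, $v_k=\omega^k(1-\bar\omega)$. Let

$$y(s)=1+s(1-\bar\omega),\qquad\Gamma(F)=\int\nabla F(y(s))\,\mu(ds).$$

If $F$ is symmetric, then $G_k=\omega^k\Gamma(F)$ along this sequence. It is therefore a trajectory of (7) exactly when

$$h\Gamma(F)=2(1-\cos\varepsilon)-(1-\beta)(1-\bar\omega).\tag{11}$$

**Lemma 3.** Let $\ell\in\{0,1\}$. Suppose there is $c_0\in(0,1)$ such that for every large $K$ some symmetric $F_0\in\mathcal F_0$ satisfies

$$\operatorname{Re}\Gamma(F_0)\ge c_0\varepsilon^\ell,\qquad\operatorname{Im}\Gamma(F_0)\le-c_0\varepsilon^{\ell+1}\operatorname{Re}\Gamma(F_0).\tag{12}$$

Then $T_\mu(\kappa)\ge c\kappa$ if $\ell=0$, and $T_\mu(\kappa)\ge c\kappa^{3/5}$ if $\ell=1$.

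*Proof.* Take a tuning with $\rho<1$. Since $h<4$, we can choose $K$ such that (12) is available, $\varepsilon\le\frac12$, and $ch\le\varepsilon^{2-\ell}\le c_0h/2$. We claim that the conditions

$$\bar s\ge0,\qquad hm\le\varepsilon^2/4,\qquad d\le c_0\varepsilon^{\ell+2}/2\tag{13}$$

cannot all hold.

Suppose they do. Define $w$ by $hw=2(1-\cos\varepsilon)-hm-d(1-\bar\omega)$. Using $d>0$, we find

$$\varepsilon^2/2\le h\operatorname{Re}w\le\varepsilon^2,\qquad-c_0\varepsilon^{\ell+1}\operatorname{Re}w\le\operatorname{Im}w\le0 .$$

The number $Q=\Gamma(\frac12|z|^2)=1+\bar s(1-\bar\omega)$ has $\operatorname{Re}Q\ge1$ and $\operatorname{Im}Q\ge0$. Thus the argument of $w$ lies between those of $\Gamma(F_0)$ and $Q$, and $w=t_1\Gamma(F_0)+t_2Q$ with $t_1,t_2\ge0$. Taking real parts gives $(t_1+t_2)c_0\varepsilon^\ell\le\varepsilon^2/h$, so $t_1+t_2\le\frac12$. Hence

$$F=t_1F_0+\tfrac12(m+t_2)|z|^2$$

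belongs to $\mathcal F_m$ and satisfies (11). This contradicts $\rho<1$.

So one of the conditions (13) fails. If $\bar s<0$, then $d\ge ch$ by Lemma 1.

For $\ell=0$ we conclude that $d\ge ch$ or $m\ge c$. In both cases Lemma 1 gives $1-\rho\le Cm$.

For $\ell=1$ we conclude that $h\le Cm$ or $d\ge ch^3$. In the first case $1-\rho\le\sqrt{hm}\le Cm$. In the second case

$$1-\rho\le\big(\sqrt{hm}\big)^{4/5}\big(Cm/h^2\big)^{1/5}\le Cm^{3/5}.\qquad\square$$

### 3.2 Arbitrary averages of gradients

**Theorem 1.** Let $\sigma$ be defined by (8).

1. If $\sigma>0$, then $T_\mu(\kappa)\asymp\sqrt\kappa$.
2. If $\sigma<0$, then $T_\mu(\kappa)\asymp\kappa$.

*Proof.* By Lemma 1 we only need the upper bound in the first case and the lower bound in the second.

*The case $\sigma>0$.* Let $X(t)$ be the piecewise linear curve with $X(k)=x_k$, and let $g(t)=\nabla F(X(t))$. The function $g$ is locally Lipschitz, and by convexity $\nu(t)=\langle\dot g(t),\dot X(t)\rangle\ge0$ almost everywhere. Put

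$$q_k=\int_k^{k+1}\nu\,dt=\langle g(k+1)-g(k),v_{k+1}\rangle,\qquad S_k=\sum_{|j|\le R+1}(b_{k+j}+q_{k+j}).$$

Both $b_k$ and $q_k$ are at most $ChW_k$, so R1 applies to them.

By (4), $|g(t)-g(t')|^2\le q_k$ for $t,t'\in[k,k+1]$. Also $|a_k|=\sqrt{hb_k}$. For $|j|,|s|\le R+1$ it follows that

$$|v_{k+j}-v_k|+|X(k+s)-x_k-sv_k|\le C\sqrt{hS_k},\tag{14}$$

$$|g(k+s)-g(k)|+|\nabla F(x_k+sv_k)-g(k)|\le C\sqrt{S_k}.\tag{15}$$

The evaluation points need not lie on the curve $X$, so we compare each with a point of $X$ slightly behind it. Let $\eta=\min\{1,\sigma/2\}$. For $|s|\le R$ put $z=x_k+sv_k$ and $z'=X(k+s-\eta)$. By (14), $z-z'$ differs from $\eta v_k$ by at most $C\sqrt{hS_k}$. Monotonicity of $\nabla F$ and (15) then give

$$\langle\nabla F(z)-\nabla F(z'),v_k\rangle\ge-C\sqrt h\,S_k .$$

Next we split the increment $g(k+s-\eta)-g(k)$ at the integers and replace $v_k$ by $\dot X$ on each piece. By (14) and (15) this costs at most $C\sqrt h\,S_k$. Hence

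$$\langle\nabla F(x_k+sv_k)-g(k),v_k\rangle\ge\int_k^{k+s-\eta}\nu\,dt-C\sqrt h\,S_k .$$

By R1 we may move each piece of the oriented integral into $[k,k+1]$. Almost every $u\in[0,1]$ is then covered $\lceil s-\eta-u\rceil$ times, counted with sign. All bounds are uniform in $s$, so we can integrate with respect to $\mu$. By (8),

$$\int\lceil s-\eta-u\rceil\,\mu(ds)=\Psi(u+\eta)+\tfrac12-u-\eta\ge\tfrac\sigma2+\tfrac12-u .$$

We obtain

$$-\langle G_k,v_k\rangle\preceq-\langle g(k),v_k\rangle-\int_0^1\big(\tfrac\sigma2+\tfrac12-u\big)\nu(k+u)\,du+C\sqrt h\,S_k .\tag{16}$$

It remains to estimate the other two terms of $E_k$. Integration by parts and R1 yield

$$\Delta_k=\langle g(k+1),v_{k+1}\rangle-\int_0^1u\,\nu(k+u)\,du\simeq\langle g(k),v_k\rangle-\int_0^1u\,\nu(k+u)\,du.\tag{17}$$

Further,

$$-\langle g(k),a_k\rangle=q_k+\langle g(k),v_k\rangle-\langle g(k+1),v_{k+1}\rangle\simeq q_k .$$

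With (9) and (15) this gives

$$h|G_k|^2\simeq b_k\simeq-\langle G_k,a_k\rangle\preceq q_k+C\sqrt h\,S_k .\tag{18}$$

Inserting (16)–(18) into (10), we arrive at

$$E_k\preceq-\tfrac\sigma2q_k+C\sqrt h\,S_k .$$

By R1 and (18), $S_k\simeq(2R+3)(b_k+q_k)\preceq Cq_k+C\sqrt h\,S_k$. For small $h$ this implies $S_k\preceq Cq_k$, and hence $E_k\preceq0$. Lemma 2 with a fixed small $h$ gives $T_\mu(\kappa)\le C\sqrt\kappa$.

*The case $\sigma<0$.* Since $\Psi(u)-u$ is nonincreasing, $\Psi$ is negative on some interval. We can thus fix $u$ with $\Psi(u)<0$ and $\mu(u+\mathbb Z)=0$. For $r>0$ let

$$\alpha(s)=\lceil s-u\rceil+u-\tfrac12,\qquad\xi_s=re^{i\varepsilon\alpha(s)}.$$

The numbers $\xi_s$ differ by powers of $\omega$, so they define the same function $H=H_{\xi_s}$ in (6). Let $F_0=\hat H$.

For $s\notin u+\mathbb Z$ we have $|\alpha(s)-s|<\frac12$. Moreover, $\arg(y(s)-\xi_s)/\varepsilon\to s$ as $(r,\varepsilon)\to0$. By (5), $\nabla F_0(y(s))=\xi_s$ once $r$ and $\varepsilon$ are small enough, depending on $s$.

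We also need a bound that is uniform in $s$. Since $H$ is $r$-Lipschitz, $|\nabla F_0|\le r$. Symmetry and convexity give $\langle\nabla F_0(z),(\omega^{\pm1}-1)z\rangle\le0$, so the angle between $\nabla F_0(z)$ and $z$ is at most $\varepsilon/2$. Therefore $|\operatorname{Im}\nabla F_0(y(s))|\le Cr\varepsilon$ for $|s|\le R$.

By dominated convergence,

$$\frac{\operatorname{Re}\Gamma(F_0)}{r}\to1,\qquad\frac{\operatorname{Im}\Gamma(F_0)}{r\varepsilon}\to\int\alpha\,d\mu=\Psi(u)<0$$

as $(r,\varepsilon)\to0$. Fixing a small $r$, we obtain (12) with $\ell=0$ for all large $K$. Lemma 3 completes the proof. $\square$

**Remark 1.** For a single gradient evaluated at $x_k+\gamma v_k$ we have $\sigma=\gamma-\frac12$. Theorem 1 thus contains the order found in [2] and the location of the barrier found in [8]. In their settings, both papers also give constants, which we do not.

On quadratic functions, (7) depends on $\mu$ only through the mean look-ahead $\bar s$. The next result shows how small $\bar s$ can be made by averaging.

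**Corollary 1.** If $\mu$ is supported on at most $J$ points and $\bar s<\frac1{2J}$, then $T_\mu(\kappa)\asymp\kappa$. If $\mu$ is uniform on $J$ points with spacing $1/J$ and $\bar s>\frac1{2J}$, then $T_\mu(\kappa)\asymp\sqrt\kappa$.

*Proof.* Since $\int_0^1\lceil s-u\rceil\,du=s$, the mean of $\Psi$ over a period is $\bar s$. The jumps of $\Psi$ cut a period into at most $J$ intervals, of lengths $l_i$, on which $\Psi$ has slope one. Hence

$$\bar s\ge\sum_i\big(\sigma l_i+\tfrac12l_i^2\big)\ge\sigma+\tfrac1{2J}.$$

For the uniform measure, $\Psi$ has period $1/J$ and equality holds. Now apply Theorem 1. $\square$

**Remark 2.** The explicit Euler scheme for (1) with unit step is also of the form (7), with $x=z_1+z_2$ and $v=z_2$. Its measure has mass $1-\theta$ at $-1$ and mass $\theta$ at $\gamma-1$. Compared with the semi-implicit scheme, $\sigma$ is smaller by one.

### 3.3 Averages of two gradients

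For the semi-implicit scheme of (1) we can also treat the boundary $\sigma=0$.

**Theorem 2.** Let $\mu$ have mass $1-\theta$ at $0$ and mass $\theta\in[0,1]$ at $\gamma>0$. Write $\gamma=N-1+\phi$ with $N=\lceil\gamma\rceil$ and $\phi\in(0,1]$. Then

$$\sigma=\theta(N-1)+\min\{\theta,\phi\}-\tfrac12\tag{19}$$

and

$$T_\mu(\kappa)\asymp\begin{cases}\kappa^{1/2}&\text{if }\sigma>0,\\ \kappa^{1/2}&\text{if }\sigma=0\text{ and }\theta\gamma=\frac12,\\ \kappa^{3/5}&\text{if }\sigma=0\text{ and }\theta\gamma\ne\frac12,\\ \kappa&\text{if }\sigma<0.\end{cases}$$

The second case consists of the points $(\theta,\gamma)=(1,\frac12)$ and $(\theta,\gamma)=(\frac1{2N},N)$, $N=1,2,\dots$

*Proof.* We have $\Psi(u)=\theta N+u-\frac12$ on $[0,\phi)$ and $\Psi(u)=\theta(N-1)+u-\frac12$ on $[\phi,1)$. This gives (19).

By Theorem 1 we may assume $\sigma=0$. Then $\theta>0$, and one of the following holds:

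$$\text{(I)}\quad\theta\le\phi,\ \ \theta N=\tfrac12;\qquad\qquad\text{(II)}\quad\phi<\theta,\ \ \theta(N-1)+\phi=\tfrac12 .$$

Moreover, $\theta\gamma=\frac12$ is equivalent to $\theta\phi=\min\{\theta,\phi\}$, that is, to $\theta=1$ or $\phi=1$. This gives the list of points.

*Upper bounds.* Let $y_k=x_k+\gamma v_k$, $g_k=\nabla F(x_k)$ and $p_k=\nabla F(y_k)$, so that $G_k=(1-\theta)g_k+\theta p_k$. Rule R1 applies to $\Delta_k$ and to $F(y_k)-F(x_k)$. We estimate $\Delta_k$ by applying (2) along three paths.

The step from $x_k$ to $x_{k+1}$ gives

$$\Delta_k\preceq\langle g_k,v_k\rangle .\tag{20}$$

The step from $y_k$ to $y_{k+1}=y_k+v_{k+1}+\gamma a_k$ gives

$$\Delta_k\preceq\langle p_k,v_k\rangle-\gamma h\langle p_{k+1},G_k\rangle-\tfrac12|p_{k+1}-p_k|^2 .\tag{21}$$

If $\theta=1$, then $\gamma=\frac12$ and $G_k=p_k$. Since $h\langle p_k-p_{k+1},p_k\rangle\simeq\frac h2|p_{k+1}-p_k|^2$, inequality (21) yields $E_k\preceq0$, and Lemma 2 gives the order $\sqrt\kappa$. From now on let $\theta<1$.

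The third path runs from $x_{k+N-1}$ through $y_k$ to $x_{k+N}$. Put

$$D_k=|p_k-g_{k+N-1}|^2+|g_{k+N}-p_k|^2\le ChW_k .$$

The chain $\dots,g_{k+N-1},p_k,g_{k+N},p_{k+1},\dots$ passes through all the gradients. Let $\xi$ and $\zeta$ each be one of the sequences $g,p,G$, and let $i,j$ be bounded. The triangle inequality and R1 give

$$|\xi_{k+i}-\zeta_{k+j}|^2\preceq CD_k .\tag{22}$$

Using $2\langle\xi,\zeta\rangle=|\xi|^2+|\zeta|^2-|\xi-\zeta|^2$ and R1, we deduce

$$\pm h\big(\langle\xi_{k+i},\zeta_{k+j}\rangle-\langle\xi_k,\zeta_k\rangle\big)\preceq ChD_k .\tag{23}$$

In particular, (21) implies

$$\Delta_k\preceq\langle p_k,v_k\rangle-\gamma h\langle p_k,G_k\rangle+ChD_k .\tag{24}$$

With $e_k=\sum_{l=0}^{N-1}(N-1-l)a_{k+l}$, the two steps of the third path are

$$y_k-x_{k+N-1}=\phi v_k-e_k,\qquad x_{k+N}-y_k=(1-\phi)v_{k+N}+\phi\sum_{l=0}^{N-1}a_{k+l}+e_k .$$

We apply (2) to both steps and use R1, R2 and (23). This gives

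$$\begin{aligned}\Delta_k\preceq{}&\langle\phi p_k+(1-\phi)g_k,v_k\rangle-N\phi h\langle g_k,G_k\rangle\\&+\tbinom N2h\langle p_k-g_k,G_k\rangle-\big(\tfrac12-Ch\big)D_k .\end{aligned}\tag{25}$$

We combine (20), (24) and (25) with weights $1-\lambda_1-\lambda_2\ge0$, $\lambda_1\ge0$ and $\lambda_2>0$ such that

$$\lambda_1+\phi\lambda_2=\theta,\qquad\gamma\lambda_1+N\phi\lambda_2=\tfrac12 .\tag{26}$$

In case (I) we can take $\lambda_1=0$ and $\lambda_2=\theta/\phi$. In case (II) we can take $\lambda_1=\frac{\theta-\phi}{1-\phi}$ and $\lambda_2=\frac{1-\theta}{1-\phi}$. The first equation in (26) cancels the term $\langle G_k,v_k\rangle$ in (10). By the second, what remains for small $h$ is

$$E_k\preceq\Lambda h\langle p_k-g_k,G_k\rangle-\tfrac{\lambda_2}4D_k,\qquad\Lambda=\tfrac\theta2-\gamma\lambda_1+\tbinom N2\lambda_2 .\tag{27}$$

If $\phi=1$, both equations in (26) reduce to $\lambda_1+\lambda_2=\theta$. We may then choose $\lambda_2=\theta\frac{2N-1}{N(N+1)}\in(0,\theta)$, which makes $\Lambda=0$. So $E_k\preceq0$, and Lemma 2 gives the order $\sqrt\kappa$.

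If $\phi<1$, Young's inequality and (22) turn (27) into

$$E_k\preceq Ch^2|G_k|^2-\tfrac{\lambda_2}8D_k .$$

By (9) and R1, $h^2|G_k|^2\simeq h\langle G_k-G_{k-1},v_k\rangle$. A second use of Young's inequality and (22) gives

$$E_k\preceq Ch^2|v_k|^2 .$$

The hypothesis of Lemma 2 therefore holds if $2Ch^3\le\sqrt{hm}$. This is satisfied for $h=cm^{1/5}$, and we obtain $1-\rho\ge cm^{3/5}$.

*Lower bound.* Let $\theta<1$ and $\phi<1$. We verify (12) with $\ell=1$. Motivated by (27), we construct a function whose gradient at $y(\gamma)$ is slightly longer than its gradient at $1$. Define

$$\begin{aligned}\text{(I)}\quad&\alpha_1=-\tfrac12+\tfrac\theta8\varepsilon,&&\alpha_2=\tfrac12-\big(N-\tfrac14\big)\varepsilon,\\ \text{(II)}\quad&\alpha_1=\phi-\tfrac12-\big(\tfrac34-\phi\big)\varepsilon,&&\alpha_2=\phi-\tfrac12+\tfrac{1-\theta}8\varepsilon .\end{aligned}$$

Note that $\phi\le\frac12$ in case (II). For small $\varepsilon$ we have in both cases

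$$-\tfrac12<\alpha_1<\phi-\tfrac12<\alpha_2<\tfrac12,\tag{28}$$

and all four gaps are at least $c\varepsilon$. A direct expansion, carried out in the Appendix, shows that

$$\begin{aligned}M&:=\gamma(1+\gamma)\varepsilon+(1+\varepsilon)\phi(2\alpha_2-\phi)+(1-\phi)(2\alpha_1+1-\phi)\ge c\varepsilon,\\ L&:=(1-\theta)\alpha_1+\theta(1+\varepsilon)(N-1+\alpha_2)\le-c\varepsilon .\end{aligned}\tag{29}$$

Let $\eta>0$ be a small constant and let $\varepsilon\le\eta$. The constants in the $\mathcal O$-terms below do not depend on $\eta$. Put $r=\eta\varepsilon$ and

$$g=re^{i\varepsilon\alpha_1},\qquad p=r(1+\varepsilon)e^{i\varepsilon(N-1+\alpha_2)},\qquad z_g=1-g,\qquad z_p=y(\gamma)-p .$$

We have $|y(\gamma)|^2=1+2\gamma(1+\gamma)(1-\cos\varepsilon)$ and $\arg y(\gamma)=\gamma\varepsilon+\mathcal O(\varepsilon^3)$. It follows that

$$\frac{\arg z_g}\varepsilon=\mathcal O(\eta\varepsilon),\qquad\frac{\arg z_p}\varepsilon=\gamma+\mathcal O(\eta\varepsilon),\qquad\frac{|z_p|}{|z_g|}=1+\tfrac12\gamma(1+\gamma)\varepsilon^2+\mathcal O(\eta\varepsilon^2).\tag{30}$$

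For small $\eta$, (28) and (30) show that $g\in\partial H_g(z_g)$ and $p\in\partial H_p(z_p)$.

Next we compare the two support functions. With $t=\arg z/\varepsilon$, formula (6) gives

$$\frac{(H_p-H_g)(z)}{r|z|}=\varepsilon-\frac{\varepsilon^2}2\Big((1+\varepsilon)\|\alpha_2-t\|^2-\|\alpha_1-t\|^2\Big)+\mathcal O(\varepsilon^4).$$

By (28),

$$\|\alpha_1\|=|\alpha_1|,\quad\|\alpha_2\|=|\alpha_2|,\quad\|\alpha_1-\gamma\|=|\alpha_1+1-\phi|,\quad\|\alpha_2-\gamma\|=|\alpha_2-\phi| .$$

Since $\|\cdot\|^2$ is Lipschitz, (30) yields

$$\frac{(H_p-H_g)(z_p)-(H_p-H_g)(z_g)}{r|z_g|}=\frac{\varepsilon^2}2\big(M+\mathcal O(\eta\varepsilon)\big).$$

By (29), we can fix $\eta$ so small that this is positive. Choose a number $\tau$ between $(H_p-H_g)(z_g)$ and $(H_p-H_g)(z_p)$, and let

$$f=\max\{H_g,\ H_p-\tau\},\qquad F_0=\hat f .$$

The function $f$ is convex and symmetric. The first entry of the maximum is active at $z_g$ and the second at $z_p$. Hence $g\in\partial f(z_g)$ and $p\in\partial f(z_p)$. By (5), $\nabla F_0(1)=g$ and $\nabla F_0(y(\gamma))=p$. Thus $\Gamma(F_0)=(1-\theta)g+\theta p$, and

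$$\operatorname{Re}\Gamma(F_0)=\eta\varepsilon\big(1+\mathcal O(\varepsilon)\big),\qquad\operatorname{Im}\Gamma(F_0)=\eta\varepsilon^2\big(L+\mathcal O(\varepsilon^2)\big).$$

By (29), condition (12) holds with $\ell=1$ for all large $K$. Lemma 3 gives $T_\mu(\kappa)\ge c\kappa^{3/5}$. $\square$

**Remark 3.** The proof shows where the exponent $3/5$ comes from. To avoid cycles, the damping must be at least of order $h^3$. The damping that is best for the flattest quadratic function is of order $\sqrt{h/\kappa}$. The two agree at $h\asymp\kappa^{-1/5}$, so the optimal step size tends to zero as $\kappa$ grows.

## 4 Example

For $0<\gamma\le1$, formula (19) reads $\sigma=\min\{\theta,\gamma\}-\frac12$. Acceleration then requires both half a step of look-ahead and half of the weight, that is, $c_2\ge c_1$. A surplus in one cannot make up for a deficit in the other.

### 4.1 Methods that agree on quadratic functions

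The following methods all have $\theta\gamma=\frac38$. For equal $\beta$, $h$ and initial values, they produce the same iterates on every quadratic function.

| $\theta$ | $\gamma$ | $\sigma$ | order of $T_\mu(\kappa)$ |
|---|---|---|---|
| $1$ | $3/8$ | $-1/8$ | $\kappa$ |
| $3/4$ | $1/2$ | $0$ | $\kappa^{3/5}$ |
| $3/5$ | $5/8$ | $1/10$ | $\kappa^{1/2}$ |
| $1/2$ | $3/4$ | $0$ | $\kappa^{3/5}$ |
| $3/8$ | $1$ | $-1/8$ | $\kappa$ |

The first row is a single-gradient method below the barrier of [8]. The third row shows that splitting its gradient into two can restore acceleration.

### 4.2 The parameters from the needle calculation

For $\gamma\le1$, the boundary $\sigma=0$ consists of two segments that meet at $(\theta,\gamma)=(\frac12,\frac12)$. The order is $\kappa^{3/5}$ everywhere on it except at its two ends.

One end is $(1,\frac12)$, the limit as $\kappa\to\infty$ of the look-ahead in the triple momentum method [11]. The other end is $(\frac12,1)$, which is the choice $c_1=c_2$, $\gamma=1$ of [5]. This choice accelerates, but with no margin. Lowering $\gamma$ slightly changes the order to $\kappa^{3/5}$, and lowering $\theta$ by any amount changes it to $\kappa$.

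These statements concern the semi-implicit scheme. By Remark 2, the explicit scheme with the same parameters has $\sigma=-1$ and does not accelerate. We make no claim about the speed of the extremum seeking system from which (1) was obtained.

## 5 Conclusions and outlook

The sign of $\sigma$, when nonzero, decides whether a momentum method with a weighted averaged gradient can be tuned to accelerate. This sign is not determined by the behavior of the method on quadratic functions. For the two-gradient algorithm of [5] in semi-implicit form, the classification is complete, and the possible orders are $\kappa^{1/2}$, $\kappa^{3/5}$ and $\kappa$.

We have not settled the case $\sigma=0$ for general measures, where other exponents may occur. Our cycles are planar and start with nonzero velocity, and we do not know whether the order $\kappa^{3/5}$ persists in dimension one. It would also be of interest to let $\mu$ depend on $\kappa$ and to describe the transition between the three orders.

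## 6 Appendix

### 6.1 Proof of Lemma 1

For $F(x)=\frac\lambda2x^2$ with $m\le\lambda\le1$, the iteration (7) is linear. Its characteristic roots satisfy

$$|\zeta_1|,|\zeta_2|\le\rho,\qquad\zeta_1\zeta_2=\beta-h\lambda\bar s,\qquad(1-\zeta_1)(1-\zeta_2)=h\lambda .$$

Taking $\lambda=1$ gives $h<4$ and $1-\beta+h\bar s>0$. The latter is $d>-(1-m)h\bar s$.

Taking $\lambda=m$ gives

$$0<d=1-\zeta_1\zeta_2\le|1-\zeta_1|+|1-\zeta_2| .$$

So both numbers $|1-\zeta_i|$ are at least $1-\rho$, and one of them is at least $d/2$. Their product is $hm$. This proves the bound on $1-\rho$, and with it $T_\mu(\kappa)\ge\sqrt\kappa/2$.

For the upper bound take $\beta=0$ and $h=1/(4R)$. Then

$$|\nabla F(x_k)+4Rv_{k+1}|=|\nabla F(x_k)-G_k|\le R|v_k| .$$

By (3), $F(x_{k+1})-F(x_k)\le-3R|v_{k+1}|^2+\frac R2|v_k|^2$. Thus $V_k=F(x_k)+R|v_k|^2$ satisfies

$$V_{k+1}-V_k\le-\tfrac R2\big(|v_k|^2+|v_{k+1}|^2\big).$$

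Since $2mF(x_k)\le|\nabla F(x_k)|^2\le C(|v_k|^2+|v_{k+1}|^2)$, we get $V_{k+1}\le(1-cm)V_k$. Hence $T_\mu(\kappa)\le C\kappa$. $\square$

### 6.2 Derivation of (29)

Both $M$ and $L$ are polynomials in $\varepsilon$. The constant term of $M$ vanishes identically. The constant term of $L$ is $\theta N-\frac12=0$ in case (I) and $\theta(N-1)+\phi-\frac12=0$ in case (II). It remains to check the signs of the linear coefficients $M_1$ and $L_1$.

In case (I) we use $\gamma(1+\gamma)+\phi(1-\phi)=N(N-1)+2N\phi$ and obtain

$$M_1=N(N-1)+\frac\phi2+\frac{\theta(1-\phi)}4>0,\qquad L_1=-\frac{\theta(1+\theta)}8<0 .$$

In case (II) we use $\theta(\gamma-\frac12)=(1-\theta)(\frac12-\phi)$ and obtain

$$M_1=\gamma(1+\gamma)-(1-\phi)\big(\tfrac32-\phi\big)+\frac{\phi(1-\theta)}4,\qquad L_1=-\frac{(1-\theta)(2-\theta)}8<0 .$$

If $N=1$, then $\gamma=\phi=\frac12$ and $M_1\ge\frac14$. If $N\ge2$, then $\gamma>1$ and $M_1\ge2-\frac32>0$. This proves (29) for small $\varepsilon$.
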